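\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\geo}{\mathrm{geo}}
\newcommand{\mic}{\mathrm{mic}}
\newcommand{\mac}{\mathrm{mac}}
\newcommand{\tn}[1]{[\![#1]\!]}

\title{Sharp convergence rate and first-order asymptotics for spatially extended networks with multi-scale connectivity}
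\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Touboul's multi-scale model of the cortex, $N$ delayed diffusions sit at random points of a $d$-dimensional domain. Each receives input from its $v$ nearest neighbors and from a random set of about $N\beta$ other cells. On a finite time interval, the known bound on the pathwise distance to the mean-field limit is $(v/N)^{1/(2d)}+v^{-1/2}+(N\beta)^{-1/2}$. For Lipschitz coefficients, a bounded interaction, possibly degenerate noise, and initial laws that are $\alpha$-H\"older in space and time, we replace the first term by $(v/N)^{\alpha/d}$. This exponent is optimal for every $\alpha\in(0,1]$, and for Lipschitz data it is twice the known one. The bound holds in every $L^p$. If $v$ and $N\beta$ are at least $\log N$, it also holds almost surely for all neurons at once, up to a factor $\sqrt{\log N}$. For Lipschitz data and coefficients with uniformly continuous gradients, we then identify the annealed limit law of the rescaled error. It is made of a bias caused by transport delays inside the micro-circuits and of two conditionally Gaussian processes. The covariance of the local one involves the return probabilities of a random walk in $\R^d$.
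\end{abstract}

\hrule
\tableofcontents
\medskip
\hrule
\bigskip

This paper determines how far a large neuronal network with two scales of connectivity is from its mean-field limit. A cortical neuron is densely connected to a small neighborhood, its \emph{micro-circuit}, and sparsely connected to distant cells, which form the \emph{macro-circuit}. Signals along both kinds of links arrive with a delay that grows with distance. Neural field equations treat each micro-circuit as a point and replace the sparse links by their average. We ask what error these two idealizations produce.

Neural field equations with delays were derived from fully connected stochastic networks in~\cite{T1}, and neighborhoods containing a fixed fraction of the population were treated in~\cite{LS1}. The two-scale model is due to Touboul~\cite{T}. With $v=o(N)$ local neighbors and long-range links of probability $\beta$, his main theorem bounds the expected pathwise distance between a neuron and its mean-field copy by a multiple of
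\begin{equation}\label{eq:old}
(v/N)^{1/(2d)}+v^{-1/2}+(N\beta)^{-1/2}.
\end{equation}
Almost sure convergence follows along subsequences. The radius of a micro-circuit is of order $(v/N)^{1/d}$, so the first term is the square root of this radius. Even for smooth initial data, the argument of~\cite{T} loses this square root through the delays: a displacement $h$ in space shifts time by an amount of order $h$, during which a noisy path moves by $\sqrt h$.

Diffusions on graphs have been studied extensively since. Laws of large numbers are known on Erd\H{o}s--R\'enyi and inhomogeneous random graphs~\cite{DGL,OR,L}, and for very general weights~\cite{JPS}. Lacker, Yeung and Zhou~\cite{LYZ} obtained sharp entropy bounds between such a system and an $N$-dependent product measure. Central limit theorems were proved by Lu\c{c}on and Stannat~\cite{LS2} for power-law weights, by Coppini, Lu\c{c}on and Poquet~\cite{CLP} for global and local empirical measures on Erd\H{o}s--R\'enyi graphs, and by Shkolnikov and Yeung~\cite{SY} for the global empirical measure with sufficiently dense weights. These last four works assume non-degenerate noise and no delays, and they do not describe the error made by shrinking a nearest-neighbor circuit to a point. To our knowledge, \eqref{eq:old} has remained the best estimate for the model of~\cite{T}.

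We improve it in two stages. The first (Theorem~\ref{thm:rate}) keeps the assumptions of~\cite{T} on the coefficients. If the initial laws are $\alpha$-H\"older in space and time, the error is at most a multiple of
\[
(v/N)^{\alpha/d}+v^{-1/2}+(N\beta)^{-1/2}
\]
in every $L^p$. The delays therefore cost no regularity, however degenerate the noise is. When $v,N\beta\ge\log N$, the same bound holds up to a factor $\sqrt{\log N}$ almost surely, along the full sequence and for all neurons simultaneously. The initial data allowed in~\cite{T} correspond to $\alpha=1/2$, and we show that the exponent in \eqref{eq:old} cannot be improved on that whole class. Usual data, such as a constant history with a Lipschitz profile, have $\alpha=1$.

The second stage (Theorem~\ref{thm:main}) turns the bound into an asymptotic equivalent. For $\alpha=1$ and coefficients with uniformly continuous gradients, in the regime $v\to\infty$, $v/N\to0$, $\beta\to0$, $N\beta\to\infty$, the error of a neuron behaves in annealed law like
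\[
(v/N)^{1/d}\,B+v^{-1/2}\,G^{\mic}+(N\beta)^{-1/2}\,G^{\mac}.
\]
Here $B$ solves a linear neural field equation, and $G^{\mic},G^{\mac}$ are conditionally Gaussian with explicit covariances. Each term is nonzero under a simple condition. When the three conditions hold, our rate is exact, and the best micro-circuit size is $N^{2/(d+2)}$ instead of the value $N^{1/(d+1)}$ suggested by~\eqref{eq:old}.

Several tools are borrowed. The coupling is the synchronous one~\cite{Sz,T}, and linearizing it is a classical route to fluctuations~\cite{Ta}. The time regularity of the law is obtained by freezing the drift, an idea of Fournier and Printems~\cite{FP} developed by Debussche and Romito~\cite{DR}. We also use Stone's cone argument~\cite{St} and Hoeffding's decomposition~\cite{Ho}.

Section~\ref{sec:model} sets up the model and describes the geometry of the micro-circuits. Section~\ref{sec:mfe} establishes the regularity of the mean-field solution. The rate is proved in Section~\ref{sec:rate} and the leading order of the error in Section~\ref{sec:clt}. Section~\ref{sec:disc} discusses the consequences.

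\section{The model and its micro-circuits}\label{sec:model}

The neural field $\Gamma$ is the closure of a bounded Lipschitz domain of $\R^d$. It carries a probability measure $\lambda$ whose density $\varrho$ is bounded above and below by positive constants. In particular $\lambda(\partial\Gamma)=0$, and closed balls satisfy $\lambda(\Ball(r,s))\ge c_0s^d$ for $r\in\Gamma$ and $s\le\operatorname{diam}\Gamma$.

Let $1\le v<N$ and $1/N\le\beta\le1$. The locations $r_1,\dots,r_N$ are independent with law $\lambda$. The micro-circuit $\V(i)$ consists of the $v$ indices $j\neq i$ for which $r_j$ is closest to $r_i$; ties have probability zero. The long-range links $\chi_{ij}$, $i\ne j$, are independent Bernoulli variables of parameter $\beta$, independent of the locations. We set $\chi_{ii}=0$ and
\[
P_{ij}=\frac{\one_{\{j\in\V(i)\}}}{v},\qquad Q_{ij}=\frac{\chi_{ij}}{N\beta},\qquad D_i=\sum_jQ_{ij},\qquad
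\rho_i=\max_{j\in\V(i)}|r_j-r_i|,\qquad \delta=\Big(\frac vN\Big)^{1/d}.
\]
The symbols $\P$ and $\E$ refer to all the randomness, configuration included. Constants $C$ may change from line to line and never depend on $N$, $v$ or $\beta$. Inequalities hold for all values of these parameters. Limits are taken as $N\to\infty$ in the regime
\begin{equation}\label{eq:regime}
v\to\infty,\qquad v/N\to0,\qquad\beta\to0,\qquad N\beta\to\infty .
\end{equation}

We begin with two standard facts on nearest neighbors. The second is Stone's lemma~\cite{St}.

\begin{proposition}\label{pro:size}
\textup{(i)} There are $c_1,x_0>0$ such that $\P(\rho_i>x\delta)\le e^{-c_1x^dv}$ for $x\ge x_0$. In particular $\E\rho_i^p\le C_p\delta^p$ for all $p\geq1$.

\textup{(ii)} There is $\gamma=\gamma(d)$ such that, almost surely and for every $n\ge1$, the matrix $P^n$ has row sums $1$, column sums at most $\gamma^n$, and entries at most $1/v$.
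\end{proposition}

\begin{proof}
(i) We may assume $x\delta\le\operatorname{diam}\Gamma$. Given $r_i$, the number of other neurons in $\Ball(r_i,x\delta)$ is binomial with mean at least $c_0x^dv/2$, which exceeds $2v$ for large $x$. If $\rho_i>x\delta$, this number is less than $v$. Chernoff's bound concludes.

(ii) Cover $\R^d$ by $\gamma$ cones with apex $r_j$, in each of which all angles are less than $\pi/3$. If $r_i,r_k$ lie in the same cone and $0<|r_k-r_j|\le|r_i-r_j|$, then $|r_k-r_i|<|r_j-r_i|$. So in each cone only the $v$ neurons nearest to $r_j$ can have $j$ in their micro-circuit, and $\sum_iP_{ij}\le\gamma$. The bounds for $P^n=P^{n-1}P$ follow by induction.
\end{proof}

The fluctuations will depend on how micro-circuits overlap. Let $K_d$ be the volume of the unit ball of $\R^d$, let $U_1,U_2,\dots$ be independent and uniform in that ball, and define
\begin{equation}\label{eq:theta}
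\ell(r)=(K_d\,\varrho(r))^{-1/d},\qquad \theta_k=\P(|U_1+\dots+U_k|\le1),\qquad \phi(x)=\E\cos(x\cdot U_1).
\end{equation}
Call $r$ \emph{regular} if it is an interior point of $\Gamma$ and a Lebesgue point of $\varrho$. Almost every point is regular.

\begin{proposition}\label{pro:local}
Condition on $r_1=r$, a regular point, and set $z_j=(r_j-r)/(\delta\ell(r))$. Fix $n,n'\ge1$. In the regime \eqref{eq:regime}:

\textup{(i)} with probability tending to one, $(P^n)_{1j}=0$ whenever $|z_j|>2n$;

\textup{(ii)} $\sum_jP_{1j}z_j\to0$ and $\sum_jP_{1j}|z_j|\to d/(d+1)$ in probability;

\textup{(iii)} $v\sum_j(P^n)_{1j}(P^{n'})_{1j}\to\theta_{n+n'-1}$ in probability.
\end{proposition}

\begin{proof}
Let $\nu=v^{-1}\sum_j\delta_{z_j}$, where $\delta_z$ is the Dirac mass at $z$. For a bounded Borel set $A$, the mean of $\nu(A)$ tends to $\varrho(r)\ell(r)^d|A|=|A|/K_d$ and its variance is $O(1/v)$. Approximating by finite unions of boxes, we get $\nu^{\otimes k}(A)\to|A|/K_d^k$ in probability for every bounded Jordan measurable $A\subset\R^{dk}$.

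Fix $\eta\in(0,1/2)$, $L=2(n+n')$, and a finite $\eta/2$-net of $\Ball(0,L)$. With probability tending to one, every point $z$ of the net satisfies $\nu(\Ball(z,1-\eta/2))<1$ and $\nu(\Ball(z,1+\eta/2))>1+1/v$. On this event,
\[
\one_{\{\eta\le|z_i-z_j|\le1-\eta\}}\le vP_{ij}\le\one_{\{|z_i-z_j|\le1+\eta\}}\qquad\text{for all $j$ and all $i$ with }|z_i|\le L.
\]
This gives (i). It also shows that $\sum_jP_{1j}\delta_{z_j}$ converges to the law of $U_1$, which gives (ii).

For (iii), put $k=n+n'-1$. The expression equals $v^{-k}$ times a sum, over $k$ indices, of products of $k+1$ factors $vP_{ij}$ arranged along a loop through neuron $1$. With $x_0=x_{k+1}=0$, it therefore lies between the $\nu^{\otimes k}$-measures of the sets
\[
\{\eta\le|x_l-x_{l-1}|\le1-\eta,\ 1\le l\le k+1\}\quad\text{and}\quad\{|x_l-x_{l-1}|\le1+\eta,\ 1\le l\le k+1\}.
\]
Both measures tend to $\theta_k$ when $N\to\infty$ and then $\eta\to0$.
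\end{proof}

We turn to the dynamics. States lie in $E=\R^q$ and the horizon $T>0$ is fixed. The delays are
\[
\tau(r,r')=\tau_s+|r-r'|/c,\qquad \tau_s\ge0,\quad c\in(0,\infty].
\]
We write $\tau_{ij}=\tau(r_i,r_j)$ and denote by $\tau$ the largest delay on $\Gamma^2$. Given $\bar J\in\R$ and $J:\Gamma^2\to\R$, the network equations are
\begin{equation}\label{eq:net}
dX^i_t=\Big(f(r_i,t,X^i_t)+\sum_jw_{ij}\,b(X^i_t,X^j_{t-\tau_{ij}})\Big)dt+\sigma(r_i)\,dW^i_t,\qquad w_{ij}=\bar JP_{ij}+J(r_i,r_j)Q_{ij},
\end{equation}
with $X^i=\zeta^i$ on $[-\tau,0]$. Given the configuration, the histories $\zeta^i$ and the Brownian motions $W^i$ are all independent, and $\zeta^i$ has a law $m^0_{r_i}$ on $C([-\tau,0],E)$. For $t\le0$, let $m_{t,r}$ be the marginal of $m^0_r$ at time $t$. Let $\W$ be the Wasserstein distance of order one. We use the following assumptions.

\begin{itemize}
\item[(H1)] The maps $f$, $b$, $\sigma$ and $J$ are Lipschitz continuous, and $b$ is bounded.
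\item[(H2)] The map $r\mapsto m^0_r$ is weakly continuous, the $m_{t,r}$ have a first moment, and for some $\alpha\in(0,1]$,
\[
\W(m_{t,r},m_{t',r'})\le C(|t-t'|+|r-r'|)^\alpha,\qquad t,t'\in[-\tau,0],\quad r,r'\in\Gamma .
\]
\item[(H3)] The gradients $\nabla_xf$ and $\nabla b=(\partial_1b,\partial_2b)$ exist and are uniformly continuous.
\end{itemize}

Assumptions (H1) and (H2) are in force throughout. The hypotheses of~\cite{T} imply them with $\alpha=1/2$. Assumption (H3) is used only from Section~\ref{sec:clt} on. The matrix $\sigma(r)$ may have any rank. Since the drift is Lipschitz and the noise is additive, \eqref{eq:net} has a unique solution, path by path.

The mean-field equation of~\cite{T} is
\begin{equation}\label{eq:mfe}
d\bar X_t(r)=F(r,t,\bar X_t(r))\,dt+\sigma(r)\,dW_t,
\end{equation}
with a history of law $m_r^0$ independent of $W$. Here $m_{t,r}$ is the law of $\bar X_t(r)$, and
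\begin{gather*}
g(t,r,x)=\int_Eb(x,y)\,m_{t,r}(dy),\\
F(r,t,x)=f(r,t,x)+\bar Jg(t-\tau_s,r,x)+\int_\Gamma J(r,r')\,g(t-\tau(r,r'),r',x)\,\lambda(dr').
\end{gather*}
Different locations interact only through their laws, so we need not construct the processes $\bar X(r)$ jointly. We denote by $m_r$ the law of $\bar X(r)$ on $\cS=C([-\tau,T],E)$.

\section{Regularity of the mean-field solution}\label{sec:mfe}

Over a time $h$ the paths of \eqref{eq:mfe} move by $\sqrt h$. We show that at positive times their law moves only by $O(h)$. No ellipticity is needed, because the directions in which the paths are rough are those in which the noise smooths the law.

\begin{lemma}\label{lem:time}
Let $dX_t=F(t,X_t)dt+\sigma dW_t$, with $X_0$ independent of $W$ and $F$ measurable. Assume that $F(t,\cdot)$ is $K$-Lipschitz and that $|F(t,0)|$, $|\sigma|$ and $\E|X_0|$ are at most $K$. Then
\[
\W(\mathrm{Law}(X_s),\mathrm{Law}(X_t))\le C(\sqrt t-\sqrt s),\qquad0\le s\le t\le T,
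\]
where $C$ depends only on $K$, $T$ and the dimensions.
\end{lemma}

\begin{proof}
Gronwall's lemma gives $\E|X_t|\le C$ and $\E|X_t-X_s|\le C|t-s|^{1/2}$. Let $\Pi_s\varphi(x)=\E\varphi(x+\sigma W_s)$. Fix a $1$-Lipschitz function $\varphi$ and times $0<t<t+h\le T$, and put $\psi=\Pi_h\varphi-\varphi$. Removing the drift on $[t,t+h]$ gives
\[
|\E\varphi(X_{t+h})-\E\varphi(X_t)|\le Ch+|\E\psi(X_t)|.
\]
If $\mathsf n_s$ is the density of $W_s$, then $\Pi_s\psi(x)=\int\varphi(x+\sigma z)(\mathsf n_{s+h}-\mathsf n_s)(z)\,dz$, and $\varphi(x)$ may be subtracted from $\varphi(x+\sigma z)$ in this integral. Since $\int|\partial_s\mathsf n_s|\le C/s$ and $\int|z||\partial_s\mathsf n_s|\le C/\sqrt s$, we obtain
\begin{equation}\label{eq:heat}
\operatorname{Lip}(\Pi_s\psi)\le Ch/s,\qquad\|\Pi_s\psi\|_\infty\le Ch/\sqrt s .
\end{equation}

For $0\le s\le t$, freeze the state in the drift at time $t-s$:
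\[
\Xi_s=X_{t-s}+\int_{t-s}^tF(u,X_{t-s})\,du,\qquad a(s)=\E\,\Pi_s\psi(\Xi_s).
\]
Then $a(s)\to\E\psi(X_t)$ as $s\to0$, and $|a(t)|\le Ch/\sqrt t$. The increment $\Delta=W_{t-s/2}-W_{t-s}$ is independent of $\Xi_s$, so $a(s)=\E\,\Pi_{s/2}\psi(\Xi_s+\sigma\Delta)$. Moreover
\[
\Xi_{s/2}-\Xi_s-\sigma\Delta=\int_{t-s}^t\big(F(u,X_{u\wedge(t-s/2)})-F(u,X_{t-s})\big)\,du
\]
has $L^1$ norm at most $Cs^{3/2}$. By \eqref{eq:heat}, $|a(s/2)-a(s)|\le Ch\sqrt s$. Summing over $s=2^{-k}t$, $k\ge0$, gives $|\E\psi(X_t)|\le Ch/\sqrt t$.

By Kantorovich duality, the laws at times $t$ and $t+h$ are at distance at most $Ch/\sqrt t$. Summing over finer and finer partitions proves the lemma for $s>0$. The case $s=0$ follows by continuity.
\end{proof}

Let $\kappa(t)=1+t^{-1/2}$ for $t>0$ and $\kappa(t)=1$ for $t\le0$. This function is integrable on $[-\tau,T]$.

\begin{theorem}\label{thm:reg}
Under \textup{(H1)} and \textup{(H2)}, equation \eqref{eq:mfe} has a unique solution for which $(t,r)\mapsto m_{t,r}$ is $\W$-continuous. The map $r\mapsto m_r$ is weakly continuous, and
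\begin{equation}\label{eq:reg}
\W(m_{t-h,r'},m_{t,r})\le C\kappa(t)\,(h+|r-r'|)^\alpha,\qquad-\tau\le t-h\le t\le T,\quad r,r'\in\Gamma.
\end{equation}
\end{theorem}

\begin{proof}
Well-posedness follows from the usual fixed point argument, as in~\cite{T}. Consider the complete space of $\W$-continuous families $(m_{t,r})$ that agree with the data for $t\le0$. Each family defines a drift $F$ that is Lipschitz in $x$, with a fixed constant, and continuous in $(r,t)$ uniformly in $x$. The marginals $\Phi(m)$ of the corresponding solutions of \eqref{eq:mfe} form a family of the same kind, and Gronwall's lemma gives
\[
\sup_r\W(\Phi(m)_{t,r},\Phi(m')_{t,r})\le C\int_0^t\sup_{u\le s,\,r}\W(m_{u,r},m'_{u,r})\,ds .
\]
Hence $\Phi$ has a unique fixed point. The solution path is a continuous function of the location, the history and the Brownian path, so $r\mapsto m_r$ is weakly continuous.

We first prove \eqref{eq:reg} for $r'=r$. For $t\le0$ it is (H2). For $t>0$ and $t-h\ge0$, Lemma~\ref{lem:time} bounds the distance by $Ch/\sqrt t$. For $t-h<0<t$, passing through time $0$ gives the bound $Ch^\alpha+C\sqrt t\le Ch^\alpha+Ch/\sqrt t$. Since $h\le Ch^\alpha$, the claim holds in all cases.

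Now drive $\bar X(r)$ and $\bar X(r')$ by the same Brownian motion, and couple their values at time $0$ optimally. Let $\Delta(t)=\E|\bar X_t(r)-\bar X_t(r')|$ for $t\ge0$. By (H1) and (H2),
\begin{align*}
\Delta(t)\le{}& C|r-r'|^\alpha+C\int_0^t\big(\Delta(s)+\W(m_{s-\tau_s,r},m_{s-\tau_s,r'})\big)\,ds\\
&+C\int_\Gamma\int_0^T\W(m_{s-\tau(r,r''),r''},m_{s-\tau(r',r''),r''})\,ds\,\lambda(dr'').
\end{align*}
The last term is at most $C|r-r'|^\alpha$, by the case already proved and the integrability of $\kappa$. The distance $\W(m_{s,r},m_{s,r'})$ is at most $\Delta(s)$ for $s\ge0$, and at most $C|r-r'|^\alpha$ for $s\le0$. Gronwall's lemma yields $\Delta(t)\le C|r-r'|^\alpha$, and \eqref{eq:reg} follows from the triangle inequality.
\end{proof}

We will often use the following consequence of weak continuity: if $k(x,\omega)$ is bounded and continuous, then so is $(x,r)\mapsto\int k(x,\omega)\,m_r(d\omega)$.

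\section{The speed of convergence to the mean-field limit}\label{sec:rate}

\subsection{The coupled processes}

Let $\bar X^i$ solve \eqref{eq:mfe} at location $r_i$, with history $\zeta^i$ and Brownian motion $W^i$. The quantity estimated in~\cite{T} is
\[
Y^i=X^i-\bar X^i .
\]
The pairs $\xi_i=(r_i,\bar X^i)$ are independent with law $\mu(dr,d\omega)=\lambda(dr)m_r(d\omega)$, and they are independent of the links. Generic points of $\Gamma\times\cS$ are written $\xi=(r,\omega)$ and $\xi'=(r',\omega')$. For a kernel $k(\xi,\xi')$ we define
\[
\bar k(\xi,r')=\int k(\xi,(r',\omega'))\,m_{r'}(d\omega'),\qquad\hat k(\xi,\xi')=k(\xi,\xi')-\bar k(\xi,r').
\]
The basic kernels are
\[
b_t(\xi,\xi')=b(\omega_t,\omega'_{t-\tau(r,r')}),\qquad h_{0,t}(\xi,\xi')=J(r,r')\,b_t(\xi,\xi').
\]
Note that $\bar b_t(\xi,r')=g(t-\tau(r,r'),r',\omega_t)$.

The noise cancels in $Y^i$. This process vanishes on $[-\tau,0]$ and satisfies
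\begin{equation}\label{eq:Y}
\begin{split}
\dot Y^i_t={}&f(r_i,t,X^i_t)-f(r_i,t,\bar X^i_t)+\sum_jw_{ij}\big(b(X^i_t,X^j_{t-\tau_{ij}})-b_t(\xi_i,\xi_j)\big)\\
&+e^{\geo,i}_t+e^{\mic,i}_t+e^{\mac,i}_t,
\end{split}
\end{equation}
where
\begin{gather*}
e^{\geo,i}_t=\bar J\sum_jP_{ij}\big(\bar b_t(\xi_i,r_j)-\bar b_t(\xi_i,r_i)\big),\qquad
e^{\mic,i}_t=\bar J\sum_jP_{ij}\,\hat b_t(\xi_i,\xi_j),\\
e^{\mac,i}_t=\sum_jQ_{ij}\,h_{0,t}(\xi_i,\xi_j)-\int h_{0,t}(\xi_i,\xi')\,\mu(d\xi').
\end{gather*}

For a path $y$ we put $y_*(t)=\sup_{s\le t}|y_s|$ and $y_*=y_*(T)$. For a family $Z=(Z_i)_{i\le N}$ of random variables we put
\[
\|Z\|_p=\Big(\frac1N\sum_i\E|Z_i|^p\Big)^{1/p}.
\]
The model is invariant in law under relabeling of the neurons. For the families built from it below, $\|Z\|_p$ is therefore the $L^p$ norm of any single $Z_i$.

\subsection{Averaging over a micro-circuit}

We use Rosenthal's inequality~\cite{Ro}: for independent centered variables $\Theta_j$ and $p\ge2$,
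\[
\E\Big|\sum_j\Theta_j\Big|^p\le C_p\Big(\sum_j\E|\Theta_j|^2\Big)^{p/2}+C_p\sum_j\E|\Theta_j|^p .
\]

\begin{lemma}\label{lem:micro}
Let $k$ be a bounded measurable kernel and let $p\ge2$.

\textup{(i)} We have $\|\sum_jP_{ij}\hat k(\xi_i,\xi_j)\|_p\le C_p\|k\|_\infty v^{-1/2}$.

\textup{(ii)} If $k$ is continuous, then $\|\sum_jP_{ij}k(\xi_i,\xi_j)-\bar k(\xi_i,r_i)\|_p\to0$ in the regime \eqref{eq:regime}.

\textup{(iii)} We have $|e^{\geo,i}_t|\le C\kappa(t-\tau_s)\rho_i^\alpha$.
\end{lemma}

\begin{proof}
Given the locations and $\bar X^i$, the sum in (i) has $v$ independent centered terms, each bounded by $2\|k\|_\infty/v$. Rosenthal's inequality applies. For (ii) it remains to bound $\sup_{|r'-r_i|\le\rho_i}|\bar k(\xi_i,r')-\bar k(\xi_i,r_i)|$. This bounded variable tends to $0$ in probability, because $\bar k$ is continuous, $\xi_i$ has a fixed law and $\rho_i\to0$ in probability. Finally, (iii) follows from \eqref{eq:reg} with $h=|r_i-r_j|/c$, since $b$ is Lipschitz.
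\end{proof}

\subsection{Averaging over the macro-circuit}

\begin{lemma}\label{lem:macro}
For a bounded measurable kernel $k$ and $p\ge2$,
\[
\Big\|\sum_jQ_{ij}k(\xi_i,\xi_j)-\int k(\xi_i,\xi')\,\mu(d\xi')\Big\|_p\le C_p\|k\|_\infty(N\beta)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Consider at most $N$ pairs $(\chi_j,\Theta_j)$, where all the variables are independent and the $\chi_j$ are Bernoulli of parameter $\beta$. Since $N\beta\ge1$, Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
\Big\|\frac1{N\beta}\sum_j(\chi_j\Theta_j-\beta\,\E\Theta_j)\Big\|_{L^p}\le C_p(N\beta)^{-1/2}\max_j\|\Theta_j\|_{L^p}.
\end{equation}
Apply this conditionally on $\xi_i$, with $\Theta_j=k(\xi_i,\xi_j)$ for $j\ne i$. The missing index $j=i$ costs at most $\|k\|_\infty/N$.
\end{proof}

\subsection{The multi-scale estimate}

\begin{theorem}\label{thm:rate}
Assume \textup{(H1)} and \textup{(H2)}, and set
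\[
\eps=(v/N)^{\alpha/d}+v^{-1/2}+(N\beta)^{-1/2}.
\]

\textup{(i)} For every $p\geq1$ and every neuron $i$,
\[
\Big(\E\sup_{t\le T}|X^i_t-\bar X^i_t|^p\Big)^{1/p}\le C_p\,\eps .
\]

\textup{(ii)} If $v\ge\log N$ and $N\beta\ge\log N$, then with probability at least $1-CN^{-2}$,
\[
\max_{i\le N}\,\sup_{t\le T}|X^i_t-\bar X^i_t|\le C\bigg(\Big(\frac vN\Big)^{\alpha/d}+\sqrt{\frac{\log N}v}+\sqrt{\frac{\log N}{N\beta}}\bigg).
\]
\end{theorem}

\begin{remark}
The $\bar X^i$ are independent, so (i) is a propagation of chaos estimate. By the Borel--Cantelli lemma, the bound in (ii) holds almost surely for all large $N$, however the networks of different sizes are coupled. In particular it holds for almost every sequence of configurations, with no extraction of a subsequence.
\end{remark}

The errors $Y^j$ depend on the graph, and the normalized degrees $D_i$ need not be bounded. The next lemma deals with both points. For a nonnegative family $Z$, let
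\[
(\cK Z)_i=Z_i+\sum_j(P_{ij}+Q_{ij})(Z_i+Z_j).
\]

\begin{lemma}\label{lem:stab}
Let $p\ge2$. For every nonnegative family $Z$, which may depend on the graph,
\begin{equation}\label{eq:K}
\|\cK Z\|_p\le C_p\|Z\|_p+C_p(N\beta)^{-1}\|Z\|_{2p}.
\end{equation}
If the $Z_i(t)$ are nonnegative, nondecreasing in $t$, and satisfy $Z_i(t)\le I_i+C\int_0^t(\cK Z(s))_i\,ds$ on $[0,T]$, then
\begin{equation}\label{eq:gron}
\|Z(T)\|_p\le C_p\|I\|_p+C_p(N\beta)^{-1}\|Z(T)\|_{2p}.
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality and Proposition~\ref{pro:size}(ii) give $\|PZ\|_p^p\le\gamma\|Z\|_p^p$. Since $Q_{ij}\le1$, Jensen's inequality also gives
\[
\sum_i\Big(\sum_jQ_{ij}(Z_i+Z_j)\Big)^p\le2^p\sum_jZ_j^p\,(D_j^p+D_j'),\qquad D'_j=\sum_iQ_{ij}(1+D_i-Q_{ij})^{p-1}.
\]
By \eqref{eq:ros}, $D_j$ has bounded mean and centered $L^k$ norm at most $C_k(N\beta)^{-1/2}$, for every $k$. The same holds for $D'_j$, because for fixed $j$ the variables $\chi_{ij}$ and $D_i-Q_{ij}$, $i\ne j$, are all independent. Thus $D_j^p+D_j'$ has bounded moments of all orders, and it exceeds a suitable constant $C'$ with probability at most $C_k(N\beta)^{-k}$, for every $k$. Consequently
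\[
\|(D_j^p+D_j'-C')_+\|_{L^2}\le C(N\beta)^{-p},
\]
and \eqref{eq:K} follows from the Cauchy--Schwarz inequality. For \eqref{eq:gron} we may assume $\|Z(T)\|_{2p}<\infty$. It then suffices to combine \eqref{eq:K} with the inequalities of Minkowski and Gronwall.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By \eqref{eq:Y} and (H1),
\begin{equation}\label{eq:Ystar}
Y^i_*(t)\le I_i+C\int_0^t(\cK Y_*(s))_i\,ds,\qquad I_i=\int_0^T\big(|e^{\geo,i}_t|+|e^{\mic,i}_t|+|e^{\mac,i}_t|\big)\,dt .
\end{equation}

(i) We may take $p\ge2$. Lemmas~\ref{lem:micro} and~\ref{lem:macro} and Proposition~\ref{pro:size}(i) give $\|I\|_p\le C_p\eps$. Since $b$ is bounded, $|\dot Y^i_t|\le C|Y^i_t|+C(1+D_i)$. Hence $Y^i_*\le C(1+D_i)$ and $\|Y_*\|_{2p}\le C_p$. Now \eqref{eq:gron} yields $\|Y_*\|_p\le C_p(\eps+(N\beta)^{-1})\le C_p\eps$.

(ii) Let $\eta=\sqrt{\log N}\,(v^{-1/2}+(N\beta)^{-1/2})$ and $e^i_t=|e^{\mic,i}_t|+|e^{\mac,i}_t|$. Apply Bernstein's inequality under the conditionings used in Lemmas~\ref{lem:micro} and~\ref{lem:macro}, and use Proposition~\ref{pro:size}(i). Because $v,N\beta\ge\log N$, there is a constant $C_0$ such that, for all $i$ and $t$,
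\[
\P(e^i_t>C_0\eta)+\P(D_i>C_0)+\P(\rho_i>C_0\delta)\le CN^{-6}.
\]
We always have $e^i_t\le CN$, so $\E\int_0^T(e^i_t-C_0\eta)_+dt\le CN^{-5}$. As $\eta\ge1/N$, Markov's inequality shows that $\int_0^Te^i_t\,dt\le(C_0T+1)\eta$ outside an event of probability $CN^{-4}$. By a union bound, with probability at least $1-CN^{-2}$ we have $\max_iD_i\le C_0$ and $\max_iI_i\le C(\delta^\alpha+\eta)$. On this event, take the maximum over $i$ in \eqref{eq:Ystar} and apply Gronwall's lemma.
\end{proof}

We next show that the dependence on $\alpha$ is real. The case $\alpha=1$ is covered by Corollary~\ref{cor:sharp}.

\begin{proposition}\label{pro:rough}
For every $d\ge1$ and $\alpha\in(0,1)$ there is a model satisfying \textup{(H1)--(H3)} for which $\liminf\delta^{-\alpha}\,\E Y^1_*>0$ in the regime \eqref{eq:regime}.
\end{proposition}

\begin{proof}
Take $\Gamma=[0,1]^d$ with Lebesgue measure, $q=1$, $f=\sigma=J=0$, and $\bar J=\tau_s=T=1$. Let $\psi_k(r)=\cos(2^{k+1}\pi\,r\cdot\mathbf e)$, where $\mathbf e$ is the first basis vector. The history at $r$ is the constant $\Psi(r)=\sum_{k\ge1}2^{-k\alpha}\psi_k(r)$. This is a Weierstrass function, and it is $\alpha$-H\"older. Let $b(x,y)$ be a smooth compactly supported function of $y$ that equals $y$ on the range of $\Psi$. Then $Y^1_1=\sum_jP_{1j}\Psi(r_j)-\Psi(r_1)$.

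Let $\rho'$ be the distance from $r_1$ to its $(v+1)$-th nearest neighbor, and let $\Gamma_0=[1/4,3/4]^d$. Given $r_1\in\Gamma_0$ and $\rho'<1/4$, the $v$ neighbors are uniform in $\Ball(r_1,\rho')$. For $r_1\in\Gamma_0$ we therefore have
\[
\E[Y^1_1\one_{\{\rho'<1/4\}}\mid r_1]=-\sum_k2^{-k\alpha}c_k\psi_k(r_1),\qquad c_k=\E\big[(1-\phi(2^{k+1}\pi\rho'\mathbf e))\one_{\{\rho'<1/4\}}\mid r_1\big],
\]
and $c_k$ does not depend on $r_1\in\Gamma_0$. The $\psi_k$ are orthogonal on $\Gamma_0$, so $\E|Y^1_1|\ge2^{-d-1}2^{-k\alpha}c_k$ for every $k$. Choose $k$ with $1\le2^k\delta<2$. Since $\rho'/\delta\to K_d^{-1/d}$ in probability and $\phi<1$ away from the origin, $c_k$ stays bounded away from $0$.
\end{proof}

\section{The leading order of the error}\label{sec:clt}

In this section we assume (H1), (H2) with $\alpha=1$, (H3), and the regime \eqref{eq:regime}. Thus $\eps=\delta+v^{-1/2}+(N\beta)^{-1/2}$. We linearize \eqref{eq:Y} and then construct an approximate response to each of its three source terms. Sources are measured in the norm
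\[
\tn{e}=\Big\|\int_0^T|e_t|\,dt\Big\|_2\le\int_0^T\|e_t\|_2\,dt .
\]

\subsection{The linearized network}

Let $b^{(1)}_t(\xi,\xi')$ and $b^{(2)}_t(\xi,\xi')$ be the values of $\partial_1b$ and $\partial_2b$ at $(\omega_t,\omega'_{t-\tau(r,r')})$, and let $A_t(\xi)=\nabla_xF(r,t,\omega_t)$. These matrices are bounded and continuous in all their arguments. For $e\in L^1([0,T],E)$, let $\cR_\xi e$ be the solution of
\[
\dot y_t=A_t(\xi)y_t+e_t,\qquad y=0\text{ on }[-\tau,0].
\]
It satisfies $(\cR_\xi e)_*(t)\le C\int_0^t|e_s|ds$.

For a family $y=(y^i)$ of absolutely continuous paths vanishing on $[-\tau,0]$, define
\[
(\cN y)^i_t=\sum_jw_{ij}\,b^{(2)}_t(\xi_i,\xi_j)\,y^j_{t-\tau_{ij}},\qquad(\cM y)^i_t=\dot y^i_t-A_t(\xi_i)y^i_t-(\cN y)^i_t .
\]
By \eqref{eq:gron},
\begin{equation}\label{eq:linstab}
\|y_*\|_2\le C\tn{\cM y}+C(N\beta)^{-1}\|y_*\|_4 .
\end{equation}

\begin{lemma}\label{lem:lin}
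We have $\tn{\cM Y-e^{\geo}-e^{\mic}-e^{\mac}}=o(\eps)$.
\end{lemma}

\begin{proof}
Expand $f$ and $b$ to first order in \eqref{eq:Y}. The quantity to be estimated is the sum of the Taylor remainders and of
\[
\Big(\nabla_xf(r_i,t,\bar X^i_t)+\sum_jw_{ij}b^{(1)}_t(\xi_i,\xi_j)-A_t(\xi_i)\Big)Y^i_t .
\]
By Lemmas~\ref{lem:micro}(ii) and~\ref{lem:macro}, the matrix in parentheses tends to $0$ in $\|\cdot\|_4$ for each $t$, and it is bounded in that norm uniformly in $t$. As $\|Y_*\|_4\le C\eps$, this term contributes $o(\eps)$.

Fix $\eta>0$. By (H3), the Taylor remainder of $f$ or $b$ for an increment $x$ is at most $\eta|x|+C_\eta|x|^2$. The remainders for neuron $i$ thus add up to at most $C(\cK Z)_i$, where $Z_i=\eta Y^i_*+C_\eta(Y^i_*)^2$. By \eqref{eq:K} and Theorem~\ref{thm:rate}, $\|\cK Z\|_2\le C\eta\eps+C_\eta\eps^2$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The bias due to local delays}

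Let $\partial_tg$ denote the left time derivative of $g$ where it exists, and $0$ elsewhere. Define
\begin{equation}\label{eq:hgeo}
h^{\geo}_t(\xi)=-\bar J\,\frac{d}{d+1}\,\frac{\ell(r)}c\;\partial_tg(t-\tau_s,r,\omega_t).
\end{equation}
By \eqref{eq:reg}, $|h^{\geo}_t|\le C\kappa(t-\tau_s)$.

For a measurable source $h$ with $\sup_\xi\int_0^T|h_t(\xi)|dt<\infty$, consider the linear equation
\begin{equation}\label{eq:B}
B(\xi)=\cR_\xi\big(\cL B(\xi)+h(\xi)\big)
\end{equation}
for a map $B:\Gamma\times\cS\to\cS$, where
\begin{align*}
(\cL B)_t(\xi)={}&\bar J\int b^{(2)}_t(\xi,(r,\omega'))\,B_{t-\tau_s}(r,\omega')\,m_r(d\omega')\\
&+\int J(r,r')\,b^{(2)}_t(\xi,\xi')\,B_{t-\tau(r,r')}(\xi')\,\mu(d\xi').
\end{align*}
This is a Volterra equation with bounded kernels. Its Picard iterates converge uniformly to the unique bounded measurable solution $B[h]$, which is continuous when $h$ is bounded and continuous. Jensen's inequality and Gronwall's lemma give
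\begin{equation}\label{eq:Bcont}
\|B[h]_*\|_{L^2(\mu)}\le C\Big\|\int_0^T|h_t|\,dt\Big\|_{L^2(\mu)}=C\tn{h(\xi_\cdot)},
\end{equation}
where $h(\xi_\cdot)$ stands for the family $(h(\xi_i))_i$. From now on $B=B[h^{\geo}]$.

\begin{lemma}\label{lem:bias}
\textup{(i)} We have $\tn{\delta^{-1}e^{\geo}-h^{\geo}(\xi_\cdot)}\to0$.

\textup{(ii)} If $h$ is bounded and continuous and $y^i=B[h](\xi_i)$, then $\tn{\cM y-h(\xi_\cdot)}\to0$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:reg}, the map $(t,r)\mapsto m_{t,r}$ is locally Lipschitz away from $t=0$. By Rademacher's theorem, at almost every $(t,r)$ the functions $g(\cdot,\cdot,x)$ are differentiable for all $x$ in a countable dense subset of $E$. By (H3), the Lipschitz constant of $b(x,\cdot)-b(x',\cdot)$ tends to $0$ as $x'\to x$. The same is then true of the local Lipschitz constant of $g(\cdot,\cdot,x)-g(\cdot,\cdot,x')$. Differentiability at these points therefore holds for every $x\in E$.

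Fix $t$ and $\xi_1=(r,\omega)$ such that $r$ is regular and $(t-\tau_s,r)$ is one of these points. In the notation of Proposition~\ref{pro:local}, uniformly over $|z_j|\le2$,
\[
\bar b_t(\xi_1,r_j)-\bar b_t(\xi_1,r)=\delta\ell(r)\Big(\nabla_rg\;z_j-\frac{|z_j|}c\,\partial_tg\Big)+o(\delta),
\]
with derivatives taken at $(t-\tau_s,r,\omega_t)$. Parts (i) and (ii) of that proposition show that $\delta^{-1}e^{\geo,1}_t-h^{\geo}_t(\xi_1)\to0$ in probability, for almost every $t$. This difference is bounded by $C\kappa(t-\tau_s)(1+\rho_1/\delta)$, and $\rho_1/\delta$ is bounded in $L^4$. Its $L^2$ norm therefore tends to $0$ and is at most $C\kappa(t-\tau_s)$. We conclude by dominated convergence in $t$.

(ii) We have $(\cM y)^i-h(\xi_i)=\cL B[h](\xi_i)-(\cN y)^i$. Apply Lemma~\ref{lem:micro}(ii) to the bounded continuous kernel $b^{(2)}_t(\xi,\xi')B[h]_{t-\tau(r,r')}(\xi')$, and Lemma~\ref{lem:macro} to its product with $J(r,r')$. Then integrate in $t$.
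\end{proof}

\subsection{Fluctuations of the micro-circuit}

Nearby neurons share a positive fraction of their local inputs. A local fluctuation therefore reaches a neuron along paths of every length, and all lengths contribute at the same order. The response along a path of length $n\ge1$ is described by $H_n(\xi,\omega')=\cR_\xi h_n(\xi,\omega')$, where
\begin{equation}\label{eq:H}
\begin{split}
h_{1,t}(\xi,\omega')&=\bar J\big(b(\omega_t,\omega'_{t-\tau_s})-g(t-\tau_s,r,\omega_t)\big),\\
h_{n+1,t}(\xi,\omega')&=\bar J\int\partial_2b(\omega_t,\tilde\omega_{t-\tau_s})\,H_{n,t-\tau_s}((r,\tilde\omega),\omega')\,m_r(d\tilde\omega).
\end{split}
\end{equation}
By induction, these kernels are continuous, they are centered in $\omega'$ under $m_r$, and $|h_{n,t}|\le C^nt^{n-1}/(n-1)!$. We regard them as kernels in $(\xi,\xi')$ that do not depend on $r'$, and we set
\[
e^i_n=\sum_j(P^n)_{ij}\,\hat h_n(\xi_i,\xi_j),\qquad y^i_n=\cR_{\xi_i}e^i_n=\sum_j(P^n)_{ij}\,\hat H_n(\xi_i,\xi_j),\qquad n\ge1.
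\]

\begin{lemma}\label{lem:micfl}
We have $\|e_{n,t}\|_2\le C^nv^{-1/2}/(n-1)!$ for all $n\ge1$ and $t\le T$. Moreover, for each fixed $n\ge1$,
\[
\tn{e^{\mic}-e_1}=o(v^{-1/2}),\qquad\tn{\cN y_n-e_{n+1}}=o(v^{-1/2}).
\]
\end{lemma}

\begin{proof}
All conditional statements in this proof are given the configuration and $\bar X^i$. By Proposition~\ref{pro:size}(ii), $(P^n)_{kj}\le1/v$ and $\sum_j(P^n)_{kj}^2\le1/v$. The terms $j\ne i$ of $e^i_{n,t}$ are conditionally independent and centered, and the term $j=i$ has weight at most $1/v$. This proves the first bound.

Next, $e^{\mic,i}_t-e^i_{1,t}=\sum_jP_{ij}\hat k_t(\xi_i,\xi_j)$, where $k_t(\xi,\xi')=\bar J(b_t(\xi,\xi')-b_t(\xi,(r,\omega')))$. The second moment of this sum is at most $v^{-1}\E\sum_jP_{ij}|k_t(\xi_i,\xi_j)|^2$. Since $k_t$ vanishes when $r'=r$, Lemma~\ref{lem:micro}(ii) shows that this is $o(1/v)$. Dominated convergence in $t$ gives the second claim.

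For the third claim, fix $t$ and write
\[
(\cN y_n)^i_t=\sum_{k,j}w_{ik}(P^n)_{kj}\,\Phi(\xi_i,\xi_k,\xi_j),\qquad\Phi(\xi,\xi',\xi'')=b^{(2)}_t(\xi,\xi')\,\hat H_{n,t-\tau(r,r')}(\xi',\xi'').
\]
Let $\bar\Phi(\xi,r',\xi'')$ be the integral of $\Phi$ over $\omega'$ under $m_{r'}$. Both $\Phi$ and $\bar\Phi$ are bounded, continuous, and centered in $\omega''$ under $m_{r''}$, where $\xi''=(r'',\omega'')$. By \eqref{eq:H},
\begin{equation}\label{eq:close}
\bar J\,\bar\Phi(\xi,r,\xi'')=\hat h_{n+1,t}(\xi,\xi'').
\end{equation}

\emph{Step 1: averaging over the intermediate neuron.} Recall that $w_{ii}=0$. The terms with $j\in\{i,k\}$ have total weight at most $C(1+D_i)/v$, so they can be removed or restored freely. For distinct $i,k,j$, the difference $\Phi(\xi_i,\xi_k,\xi_j)-\bar\Phi(\xi_i,r_k,\xi_j)$ is centered in each of $\bar X^k$ and $\bar X^j$. Two such differences are conditionally orthogonal unless they involve the same pair $\{k,j\}$. Their weighted sum thus has second moment at most
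\[
C\,\E\sum_{k,j}w_{ik}^2(P^n)_{kj}^2\le\frac Cv\Big(\frac1v+\frac1{N\beta}\Big)=o(1/v).
\]
Hence, up to $o(v^{-1/2})$ in $L^2$,
\begin{equation}\label{eq:step1}
(\cN y_n)^i_t=\sum_{j\ne i}\sum_k\big(\bar JP_{ik}+J(r_i,r_k)Q_{ik}\big)(P^n)_{kj}\,\bar\Phi(\xi_i,r_k,\xi_j).
\end{equation}
The terms of the outer sum are conditionally independent and centered.

\emph{Step 2: long-range links do not contribute.} The part of \eqref{eq:step1} containing $Q$ has second moment at most $C\,\E\sum_j(QP^n)_{ij}^2$. The $Q_{ik}$ are independent of each other and of $P$, with mean at most $1/N$ and variance at most $1/(N^2\beta)$. Therefore
\[
\E\sum_j(QP^n)_{ij}^2\le\E\sum_j\bigg[\Big(\frac1N\sum_k(P^n)_{kj}\Big)^2+\frac1{N^2\beta}\sum_k(P^n)_{kj}^2\bigg]\le\frac{\gamma^{2n}}N+\frac1{N\beta\,v}=o(1/v).
\]

\emph{Step 3: freezing the location.} In the part of \eqref{eq:step1} containing $\bar JP_{ik}$, replace $r_k$ by $r_i$. By Minkowski's inequality in $k$, the error has conditional second moment at most
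\[
C\sum_j(P^{n+1})_{ij}^2\ \sup_{|r'-r_i|\le\rho_i,\ r''\in\Gamma}\int\big|\bar\Phi(\xi_i,r',(r'',\omega''))-\bar\Phi(\xi_i,r_i,(r'',\omega''))\big|^2m_{r''}(d\omega'').
\]
The sum over $j$ is at most $1/v$. For fixed $\xi_i$, the integral is continuous in $(r',r'')$ on the compact set $\Gamma^2$, and it vanishes for $r'=r_i$. The supremum is thus bounded and tends to $0$ in probability, so the error is $o(v^{-1/2})$ in $L^2$.

By \eqref{eq:close}, what remains is $e^i_{n+1,t}$ without its term $j=i$, and that term is $O(1/v)$. All the errors are $O(v^{-1/2})$ uniformly in $t$, so dominated convergence in $t$ completes the proof.
\end{proof}

\subsection{Fluctuations of the macro-circuit}

The long-range links of different neurons are independent, and only their direct effect survives. Let $H_0(\xi,\xi')=\cR_\xi h_0(\xi,\xi')$ and
\[
e^i_0=\sum_{j\ne i}\Big(Q_{ij}-\frac1N\Big)h_0(\xi_i,\xi_j),\qquad y^i_0=\cR_{\xi_i}e^i_0=\sum_{j\ne i}\Big(Q_{ij}-\frac1N\Big)H_0(\xi_i,\xi_j).
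\]

\begin{lemma}\label{lem:macfl}
We have $\|e_{0,t}\|_2\le C(N\beta)^{-1/2}$ and $\tn{e^{\mac}-e_0}+\tn{\cN y_0}=o(\eps)$.
\end{lemma}

\begin{proof}
Given all the $\xi_k$, the variables $e^j_{0,t}$ and $y^j_{0,t}$ are centered, have second moment at most $C/(N\beta)$, and depend only on row $j$ of $\chi$. This gives the first bound. If we also condition on row $i$, the terms of $(\cN y_0)^i_t$ are independent and centered. Hence
\[
\E|(\cN y_0)^i_t|^2\le\frac C{N\beta}\,\E\sum_jw_{ij}^2\le\frac C{N\beta}\Big(\frac1v+\frac1{N\beta}\Big)=o(\eps^2).
\]
Finally, $e^{\mac,i}_t-e^i_{0,t}=N^{-1}\sum_{j\ne i}h_{0,t}(\xi_i,\xi_j)-\int h_{0,t}(\xi_i,\cdot)\,d\mu$ has $L^2$ norm $O(N^{-1/2})=o(v^{-1/2})$.
\end{proof}

\subsection{The multi-scale expansion}

Let $\xi=(r,\omega)$ have law $\mu$. Conditionally on $\xi$, let $G^{\mic}$ and $G^{\mac}$ be independent centered Gaussian processes with continuous paths and covariances
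\begin{align}
\E[G^{\mic}_t(G^{\mic}_s)^\top\mid\xi]&=\sum_{n,n'\ge1}\theta_{n+n'-1}\int H_{n,t}(\xi,\omega')\,H_{n',s}(\xi,\omega')^\top m_r(d\omega'),\label{eq:covmic}\\
\E[G^{\mac}_t(G^{\mac}_s)^\top\mid\xi]&=\int H_{0,t}(\xi,\xi')\,H_{0,s}(\xi,\xi')^\top\mu(d\xi').\label{eq:covmac}
\end{align}
To see that \eqref{eq:covmic} is a covariance, note that $\theta_{k-1}/K_d$ is the density of $U_1+\dots+U_k$ at the origin, for $k\ge2$. Fourier inversion gives $\theta_{k-1}=K_d(2\pi)^{-d}\int\phi^k$. So if $\Lambda$ is a real linear functional of finitely many values of a path, \eqref{eq:covmic} reads
\begin{equation}\label{eq:fourier}
\E[(\Lambda G^{\mic})^2\mid\xi]=\frac{K_d}{(2\pi)^d}\int_{\R^d}\int\Big(\sum_{n\ge1}\phi(x)^n\Lambda H_n(\xi,\omega')\Big)^2m_r(d\omega')\,dx\ge0 .
\end{equation}
The increments of both processes have variance $O(|t-s|^2)$, so continuous versions exist.

\begin{theorem}\label{thm:main}
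Assume \textup{(H1)}, \textup{(H2)} with $\alpha=1$, \textup{(H3)} and \eqref{eq:regime}. Fix a neuron $i$, and let $B$ solve \eqref{eq:B} with the source \eqref{eq:hgeo}.

\textup{(i)} We have
\[
X^i-\bar X^i=\Big(\frac vN\Big)^{1/d}B(\xi_i)+\sum_{n\ge1}\sum_j(P^n)_{ij}\hat H_n(\xi_i,\xi_j)+\sum_{j\ne i}\frac{\chi_{ij}-\beta}{N\beta}H_0(\xi_i,\xi_j)+Z^i,
\]
with $\E\sup_{t\le T}|Z^i_t|^2=o(\eps^2)$.

\textup{(ii)} Suppose that $\eps^{-1}\big((v/N)^{1/d},v^{-1/2},(N\beta)^{-1/2}\big)\to(a_1,a_2,a_3)$. Then, under $\P$,
\[
\Big(\xi_i,\ \frac{X^i-\bar X^i}\eps\Big)\longrightarrow\big(\xi,\ a_1B(\xi)+a_2G^{\mic}+a_3G^{\mac}\big)
\]
in law in $(\Gamma\times\cS)\times\cS$. Moreover, for every $p\ge1$,
\[
\eps^{-p}\,\E\sup_{t\le T}|X^i_t-\bar X^i_t|^p\longrightarrow\E\sup_{t\le T}\big|a_1B_t(\xi)+a_2G^{\mic}_t+a_3G^{\mac}_t\big|^p .
\]
\end{theorem}

\begin{proof}
(i) Fix an integer $n_0\geq 1$ and $\eta>0$. By truncation and the density of bounded continuous functions in $L^2(dt\otimes\mu)$, there is a bounded continuous $h$, independent of $N$, with $\tn{(h^{\geo}-h)(\xi_\cdot)}\le\eta$. Put
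\[
z^i=Y^i-\delta B[h](\xi_i)-\sum_{n=0}^{n_0}y^i_n .
\]
For all $n\ge0$ we have $\cM y_n=e_n-\cN y_n$. By Lemma~\ref{lem:micfl}, the sum of these terms over $1\le n\le n_0$ telescopes to $e^{\mic}-e_{n_0+1}$, up to $o(\eps)$. Together with Lemmas~\ref{lem:lin}, \ref{lem:bias} and~\ref{lem:macfl}, this gives
\[
\tn{\cM z-\delta(h^{\geo}-h)(\xi_\cdot)-e_{n_0+1}}=o(\eps).
\]
For fixed $h$ and $n_0$, $z^i_*$ is at most a constant times $1+D_i$. The last term of \eqref{eq:linstab} is therefore $O((N\beta)^{-1})=o(\eps)$, and
\[
\limsup\eps^{-1}\|z_*\|_2\le C\eta+C^{n_0+1}/n_0!.
\]
Now $Z^i-z^i=\delta B[h-h^{\geo}](\xi_i)-\sum_{n>n_0}y^i_n$. By \eqref{eq:Bcont} and Lemma~\ref{lem:micfl},
\[
\eps^{-1}\|(Z-z)_*\|_2\le C\eta+\sum_{n>n_0}\frac{C^n}{(n-1)!}.
\]
Letting $\eta\to0$ and $n_0\to\infty$ proves (i).

(ii) Take $i=1$, and set $V=\sqrt v\sum_{n\ge1}y^1_n$ and $V'=\sqrt{N\beta}\,y^1_0$. By the first bounds of Lemmas~\ref{lem:micfl} and~\ref{lem:macfl}, the time derivatives of $V$ and $V'$ are bounded in $L^2$, uniformly in $t$ and $N$. Kolmogorov's criterion shows that $(V,V')$ is tight in $\cS^2$.

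To identify the limit, condition on $\xi_1=\xi=(r,\omega)$ with $r$ regular. Let $\Lambda,\Lambda'$ be real linear functionals of finitely many values of a path. We use the following elementary fact: if $\Sigma$ is a sum of independent centered variables bounded by $\eta\le1$, with total variance $s^2$, then $|\E e^{\mathrm i\Sigma}-e^{-s^2/2}|\le C\eta s^2$.

Given all the $\xi_j$, the variable $\Lambda'V'$ is such a sum, with $\eta=C(N\beta)^{-1/2}$ and variance
\[
\frac{1-\beta}N\sum_{j\ne1}\big(\Lambda'H_0(\xi,\xi_j)\big)^2 .
\]
By the law of large numbers, this variance tends in probability to $\E[(\Lambda'G^{\mac})^2\mid\xi]$. Since $V$ is a function of the $\xi_j$ alone, it follows that
\[
\E[e^{\mathrm i\Lambda V+\mathrm i\Lambda'V'}\mid\xi]=\E[e^{\mathrm i\Lambda V}\mid\xi]\;\E[e^{\mathrm i\Lambda'G^{\mac}}\mid\xi]+o(1).
\]

In $V$, keep only the terms with $n\le n_0$ and $j\ne1$. The argument for the first bound of Lemma~\ref{lem:micfl} shows that the discarded part has conditional $L^2$ norm at most $Cv^{-1/2}+\sum_{n>n_0}C^n/(n-1)!$. Given the locations, the truncated $\Lambda V$ is a sum of independent centered variables bounded by $Cv^{-1/2}$. Its variance is
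\[
\sum_{n,n'\le n_0}v\sum_{j\ne1}(P^n)_{1j}(P^{n'})_{1j}\ \operatorname{Cov}_{m_{r_j}}\!\big(\Lambda H_n(\xi,\cdot),\Lambda H_{n'}(\xi,\cdot)\big).
\]
The covariance is continuous in $r_j$, and $H_n(\xi,\cdot)$ is centered under $m_r$. By Proposition~\ref{pro:local}(i) and (iii), the variance converges in probability to
\[
\sum_{n,n'\le n_0}\theta_{n+n'-1}\int\Lambda H_n(\xi,\omega')\,\Lambda H_{n'}(\xi,\omega')\,m_r(d\omega').
\]
Letting $n_0\to\infty$, we get $\E[e^{\mathrm i\Lambda V}\mid\xi]\to\E[e^{\mathrm i\Lambda G^{\mic}}\mid\xi]$.

The law of $\xi_1$ does not depend on $N$, so these conditional limits can be integrated against any bounded measurable function of $\xi_1$. Together with tightness, this shows that $(\xi_1,B(\xi_1),V,V')$ converges in law to $(\xi,B(\xi),G^{\mic},G^{\mac})$. Part (i) now gives the stated convergence. The moments converge because $Y^1_*/\eps$ is bounded in every $L^p$, by Theorem~\ref{thm:rate}.
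\end{proof}

\begin{corollary}\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:main}:

\textup{(a)} $B(\xi)$ vanishes almost surely only if $h^{\geo}=0$ almost everywhere for $dt\,\mu(d\xi)$;

\textup{(b)} $G^{\mic}$ vanishes almost surely only if $h_1=0$ almost everywhere for $dt\,\mu(d\xi)\,m_r(d\omega')$;

\textup{(c)} $G^{\mac}$ vanishes almost surely only if $h_0=0$ almost everywhere for $dt\,\mu(d\xi)\,\mu(d\xi')$.

\noindent If none of these three kernels vanishes almost everywhere, then for all large $N$,
\[
C^{-1}\le\frac{\E\sup_{t\le T}|X^i_t-\bar X^i_t|}{(v/N)^{1/d}+v^{-1/2}+(N\beta)^{-1/2}}\le C .
\]
\end{corollary}

\begin{proof}
The map $\cR_\xi$ is injective. With \eqref{eq:covmac} this proves (c). If $B=0$ almost everywhere, then so is $\cL B$, and \eqref{eq:B} gives (a).

Suppose that $G^{\mic}=0$. By \eqref{eq:fourier}, for almost every $(\xi,\omega')$ and every rational $t$, the entire function $z\mapsto\sum_nz^nH_{n,t}(\xi,\omega')$ vanishes on the range of $\phi$. This range contains $(0,1]$, so $H_1=0$ and hence $h_1=0$. This proves (b).

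For the last claim, every subsequence has a further subsequence to which Theorem~\ref{thm:main}(ii) applies, with $a_1+a_2+a_3=1$. The limit process has conditional mean $a_1B(\xi)$, and its conditional covariance is the sum of those of $a_2G^{\mic}$ and $a_3G^{\mac}$. It is thus nonzero with positive probability. Its expected supremum is continuous in $(a_1,a_2,a_3)$, and is therefore bounded away from $0$ on the simplex.
\end{proof}

\section{Discussion}\label{sec:disc}

The limit equation of~\cite{T} does not depend on $v$ or $\beta$. The architecture reappears at the next order, through the three terms of Theorem~\ref{thm:main}.
\begin{itemize}
\item The term $(v/N)^{1/d}B$ is due to finite transmission speed. Spatial gradients cancel over a ball, but the delays $|r-r'|/c$ are all nonnegative and do not. A neuron at $r$ receives its local input with a mean extra delay of about $\frac d{d+1}\,\delta\ell(r)/c$, and \eqref{eq:hgeo} is the first-order effect of this lag. For $c=\infty$ the bias vanishes.
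\item The term $v^{-1/2}G^{\mic}$ records the overlap of micro-circuits through the numbers $\theta_k$. For an isolated, fully connected block of neurons, the sums in Proposition~\ref{pro:local}(iii) would all tend to $1$. Here they depend on the dimension. For $d=1$, for instance, $\theta_1=1$, $\theta_2=3/4$ and $\theta_3=2/3$.
\item The term $(N\beta)^{-1/2}G^{\mac}$ involves no feedback through other neurons. This parallels the local fluctuations found in~\cite{CLP} on diluted Erd\H{o}s--R\'enyi graphs.
\end{itemize}

Competition between a systematic correction and Gaussian fluctuations also occurs for moderately interacting diffusions~\cite{Oe,JM} and for power-law weights~\cite{LS2}. In the present model it determines the best micro-circuit size. Suppose that the two-sided bound of Corollary~\ref{cor:sharp} applies and that $N\beta\ge N^{2/(d+2)}$. The error is then smallest for $v$ of order $N^{2/(d+2)}$, where it has exact order $N^{-1/(d+2)}$. This is the balance familiar from nearest-neighbor regression of a Lipschitz function~\cite[Chapter~6]{GKKW}. Optimizing \eqref{eq:old} gives only $N^{-1/(2d+2)}$. For a two-dimensional cortex, the exponent improves from $1/6$ to $1/4$.

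The firing-rate model gives a concrete example. Take $q=1$, $f(r,t,x)=-x+I(r,t)$ with $I$ Lipschitz, and $b(x,y)=S(y)$ with $S$ the logistic function, and assume (H2) with $\alpha=1$. Write $\nu(t,r)=\E S(\bar X_t(r))$ for the mean firing rate and $\nu_1(t,r)=\E S'(\bar X_t(r))$ for the mean gain. The bias does not depend on $\omega$, and it solves
\begin{align*}
\partial_tB_t(r)={}&-B_t(r)+\bar J\,\nu_1(t-\tau_s,r)B_{t-\tau_s}(r)-\frac{\bar J\,d\,\ell(r)}{(d+1)\,c}\,\partial_t\nu(t-\tau_s,r)\\
&+\int_\Gamma J(r,r')\,\nu_1(t-\tau(r,r'),r')\,B_{t-\tau(r,r')}(r')\,\lambda(dr').
\end{align*}
Suppose that $\bar J\ne0$, $J\not\equiv0$, $\sigma\not\equiv0$, $c<\infty$ and $T>\tau_s$. Then the three kernels of Corollary~\ref{cor:sharp} are nonzero, unless $\nu(\cdot,r)$ is constant on $[-\tau_s,T-\tau_s]$ for almost every $r$. Apart from this stationary case, all three terms of the rate are attained.

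Our results have three limitations. The constants depend on the horizon $T$. The limit law in Theorem~\ref{thm:main} is annealed. Finally, the lower bounds concern the pathwise error of the synchronous coupling, which is the quantity studied in~\cite{T}. Distances between laws can be smaller, as they are in~\cite{LYZ}, and we do not determine their exact order for this model.

\end{document}
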